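\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pf}{\noindent Proof: }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\Gb}{\Gamma^{\rm bi}}

\title{\bf Pathwidth per Leader and the Optimal Set Tracking Error of
Multi-agent Systems with Arbitrarily Switching Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how closely $n$ followers can track the convex hull of $k$
moving leaders with limited attention. Each leader is seen by at most one
follower per time slot and needs an idle slot to change followers, while the
links among the followers switch arbitrarily within a digraph of directed
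pathwidth $p$. We bound the optimal worst-case set input-to-state gain from
both sides in terms of $p/k$. For $k\le p$, slot length $\tau$, and the
degree-normalized rule with coupling strength $a\to\infty$, the logarithm of
the gain lies, to leading order, between $(2\lfloor p/k\rfloor-1)a\tau$ and
$(2\lfloor p/k\rfloor+1)a\tau$. For fixed weight bounds and slot length, it
is of order $p/k$ up to a factor $O(\log n)$ and an additive $O(\log n)$.
A periodic schedule gives the upper bounds, and the lower bounds hold for all
feedback policies. On the square grid the gain is $\exp(\Theta(\sqrt n/k))$
for $k\le\sqrt n/\ln n$. This remains true for bidirectional links if their
weights may vary within any fixed ratio greater than one. We also give
two-sided conditions on how fast the slots may lengthen before set integral
input-to-state stability is lost.
\end{abstract}

\section{Introduction}

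A few informed individuals can guide a large group whose members react only
to their neighbors \cite{couzin}. In control engineering this observation
leads to the containment problem, in which followers must approach the convex
hull of several leaders \cite{ji}. One reason for using several leaders is the
expectation that they control the group better than one does. It is therefore
natural to ask how much accuracy $k$ leaders can achieve, and which property
of the network decides this.

For switching networks, the qualitative theory rests on joint connectivity
\cite{jad,mor,sj}. Shi, Hong and Johansson \cite{shj} studied leaders with
unmeasurable velocities. They proved that set input-to-state stability (SISS)
with respect to the moving hull is equivalent to uniform joint connectivity
from the leaders. For bidirectional or acyclic follower networks, they proved
that set integral input-to-state stability (SiISS) is equivalent to joint
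connectivity without uniformity. These conditions say little about the value
of an additional leader. A single leader that attends to the followers in turn
already provides uniform joint connectivity on every network, and the gain
estimate of \cite{shj} grows at least exponentially with the number of
followers, whatever the number of leaders.

Quantitative work on leader selection mostly optimizes a set of leaders in a
given network \cite{fitch,patterson}. Moving the controlled nodes has been
studied through fast switching \cite{porfiri} and through controllability
Gramians \cite{nozari}. Here the leaders choose which followers to attend to,
but have no influence on the links among the followers, which switch
arbitrarily within a digraph $H$. A follower that has just been corrected can
then be pulled back by one that has not. We study the smallest SISS gain that
the leaders can guarantee.

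The closest results known to us concern the clearing of a contaminated graph.
The number of searchers needed against instantaneous recontamination is the
directed pathwidth plus one \cite{barat,hunter}, and fewer suffice when
cleared nodes are assumed to be temporarily immune \cite{flocchini}.
Drakopoulos, Ozdaglar and Tsitsiklis \cite{dot1,dot2} related the budget
needed to cure a stochastic epidemic to the cutwidth, with an exponential
lower bound on the extinction time for bounded-degree graphs of linear
cutwidth. We borrow the idea of sweeping a graph behind a guarded boundary
from this literature. Averaging dynamics have no cleared or infected states,
however, and every $k\ge1$ gives a finite gain. The problem is to find the
size of this gain, especially when the leaders are far too few to guard a
boundary.

Suppose that each leader is seen by at most one follower per slot of length
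$\tau$ and needs an idle slot to change followers. Let $p$ be the directed
pathwidth of $H$ and $\Gamma_k$ the optimal gain. We obtain the following
results.
\begin{itemize}
\item For the degree-normalized rule with coupling strength $a\to\infty$ and
$k\le p$, the exponent $\ln\Gamma_k/(a\tau)$ is asymptotically within $1$ of
$2\lfloor p/k\rfloor$. This holds for every digraph. A periodic schedule gives
the upper bound, and the lower bound covers all feedback policies and all
leader weights.

\item For fixed weight bounds and slot length, $\ln\Gamma_k$ has order $p/k$
up to a factor $O(\log(2n/p))$ and an additive $O(\log n)$, for all nonlinear
weights within the bounds. The factor disappears for square grids and for
digraphs of linear pathwidth.

\item Bidirectional links do not remove the obstruction if their weights may
vary within a fixed ratio greater than one. The gain is then at least
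stretched exponential in $p/(k\log n)$ on every graph. On the square grid,
$\Theta(\sqrt n/\ln n)$ leaders are necessary and sufficient for a polynomial
gain, whereas one leader suffices for exactly symmetric weights.

\item SiISS can be guaranteed for all slot lengths exactly when $k>p$. For
$k\le p$ the slots may lengthen logarithmically, and we bound the critical
coefficient from both sides in terms of $p/k$.
\end{itemize}

Section 2 sets up the model. Section 3 constructs the leaders' schedule and
the unfavorable switching signals, and estimates the error under each.
Sections 4 and 5 contain the results on SISS and SiISS, respectively, and
Section 6 lists what remains open.

\section{Problem Formulation}

We begin with the graph notions. Let $H=(V,\mathcal E)$ be a digraph without
self-loops on $V=\{1,\dots,n\}$, $n\ge2$. An arc $(j,i)$ means that $i$ may
see $j$. A digraph is {\it bidirectional} if it contains the reverse of each
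of its arcs. For $D\subseteq V$ define
$$
\partial D\triangleq\{i\in D\mid (j,i)\in\mathcal E\mbox{ for some }j\notin D\}.
$$
The {\it directed pathwidth} of $H$ is
\begin{equation}\label{pw}
p\triangleq\min_{(i_1,\dots,i_n)}\ \max_{1\le j\le n}|\partial\{i_1,\dots,i_j\}|,
\end{equation}
where the minimum is over all orderings of $V$. This is the vertex separation
form of the definition \cite{yang}, and the only form we use. We have $p=0$
exactly for acyclic digraphs, $p=1$ for a directed cycle, and $p\le L$ for the
$L\times L$ grid, which is always taken with both directions of each edge.

Three facts follow directly from (\ref{pw}). Deleting nodes does not increase
the pathwidth. Deleting one node lowers it by at most one. If $V$ is
partitioned into $V_1,V_2$ with no arc from $V_2$ to $V_1$, then the pathwidth
is the larger of those of the two parts.

The next lemma is a form of the monotonicity theorem for directed graph
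searching \cite{barat,hunter}. Appendix A.1 proves it by the method of
Bienstock and Seymour \cite{bs}.

\begin{lem}\label{search}
Let $Y_0=\emptyset,Y_1,Y_2,\dots$ be subsets of $V$ with
$|Y_{s-1}\cup Y_s|\le p$ for all $s\ge1$. Let $R_0=V$, and let $R_s$ consist of
the nodes reachable from $R_{s-1}\setminus Y_s$ by paths avoiding $Y_s$,
including paths of length zero. Then $R_s\ne\emptyset$ for all $s$.
\end{lem}

We now describe the agents. There are $n$ followers with states
$x_i\in\mathbb R^d$ and $k\ge1$ leaders with states $y_l\in\mathbb R^d$. As in
\cite{shj}, they obey
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\dot y_l=u_l(t),\\[1mm]
\dot x_i=\sum\limits_{j\in N_i(t)}a_{ij}(x_j-x_i)
+\sum\limits_{l\in L_i(t)}b_{il}(y_l-x_i)+w_i(t),
\end{array}\right.
\end{equation}
where $N_i(t)$ and $L_i(t)$ are the followers and the leaders seen by $i$.
The inputs $u_l,w_i$ are piecewise continuous. The scalar weights may depend on
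$x$, $y$, $t$ and the current topology, and are assumed regular enough for
solutions to exist and be unique on $[0,\infty)$.

\medskip
\noindent{\bf Assumption 1} (Slots) The topology is constant on each slot
$[t_{s-1},t_s)$, $s\ge1$, where $t_0=0$ and
$\tau_s\triangleq t_s-t_{s-1}\ge\tau>0$. The follower graph $G_s$ in slot $s$
is an arbitrary spanning subgraph of $H$.

\medskip
\noindent{\bf Assumption 2} (Weights) There are $0<a_*\le A$ and $b_*>0$ such
that $a_{ij}\ge0$, $b_{il}\ge b_*$, and $a_*\le\sum_{j\in N_i(t)}a_{ij}\le A$
whenever $N_i(t)\neq\emptyset$.

\medskip
\noindent{\bf Assumption 3} (Limited Attention) In each slot, each leader is
seen by at most one follower. No leader is seen by different followers in two
consecutive slots.

\medskip
A follower that sees a leader is called {\it attached}. Let $X_s$ be the set
of followers attached in slot $s$, with $X_s=\emptyset$ for $s\le0$. By
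Assumption 3,
\begin{equation}\label{budget}
|X_{s+1}\cup\dots\cup X_{s+2j}|\le jk\qquad\mbox{for all $s$ and all $j\ge1$.}
\end{equation}

\begin{remark}
If $a_*\le a_{ij}\le a^*$ as in \cite{shj}, Assumption 2 holds with
$A=\Delta a^*$, where $\Delta\ge1$ bounds the in-degrees of $H$. For the
{\it degree-normalized rule} $a_{ij}=a/|N_i(t)|$, it holds with $a_*=A=a$ on
every digraph.
\end{remark}

A {\it policy} selects the attachments at the beginning of each slot, subject
to Assumption 3, and may use the entire history of states, inputs and graphs.
Write
$$
e_i(t)\triangleq{\rm dist}\big(x_i(t),co\{y_1(t),\dots,y_k(t)\}\big),\qquad
E(t)\triangleq\max_ie_i(t),
$$
and measure the input by $q(t)\triangleq\max_l|u_l(t)|+\max_i|w_i(t)|$.

\begin{defn}
A policy makes system (\ref{sys}) SISS if there are a $\mathcal{KL}$-function
$\beta$ and a $\mathcal K$-function $\gamma$ such that
$$
E(t)\le\beta(E(0),t)+\gamma(\|q\|_\infty)
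$$
for all graph sequences $(G_s)$, initial states and inputs. It makes the system
SiISS if the same holds with $\int_0^t\gamma(q(s))ds$ as the last term.
\end{defn}

\begin{defn}\label{gain}
Let $\tau_s\equiv\tau$. The gain of a policy is the supremum of $E(t)$ over all
times, graph sequences, initial states with $E(0)=0$, and inputs with
$\|q\|_\infty\le1$. The {\it optimal gain} $\Gamma_k$ is its infimum over all
policies.
\end{defn}

Every SISS estimate thus has $\gamma(1)\ge\Gamma_k$. Assumptions 1--3 are in
force throughout, and our bounds on $\Gamma_k$ hold for every choice of weight
functions that satisfies Assumption 2. We use the constants
\begin{equation}\label{const}
\mu\triangleq\Big\lfloor\frac pk\Big\rfloor,\qquad
\eta\triangleq\frac{b_*\big(1-e^{-(A+b_*)\tau}\big)}{A+b_*},\qquad
g\triangleq\begin{cases}2\mu+1,&k\le p,\\ 0,&k>p.\end{cases}
\end{equation}

\section{Convergence Estimation}

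We first estimate the error from above. Let $\chi_i(t)=1$ if $i$ is attached at
time $t$, and $\chi_i(t)=0$ otherwise. The first lemma is a variant of the
distance estimates in \cite{shj}.

\begin{lem}\label{basic}
Each $e_i$ is locally absolutely continuous, and for almost all $t$,
$$
\dot e_i\le\sum_{j\in N_i}a_{ij}(e_j-e_i)-b_*\chi_ie_i+q.
$$
\end{lem}

\pf The distance $e_i$ is a Lipschitz function of $(x_i,y)$. For small
$\varepsilon>0$, the point $x_i(t+\varepsilon)$ equals
$\varepsilon w_i+o(\varepsilon)$ plus a convex combination of the states at
time $t$, with coefficient $\varepsilon a_{ij}$ on $x_j$, coefficient
$\varepsilon b_{il}$ on $y_l$, and the rest on $x_i$. The distance to the hull
at time $t$ is convex, is $1$-Lipschitz, and vanishes at each $y_l(t)$. By time
$t+\varepsilon$ the hull has moved by at most
$\varepsilon\max_l|u_l|+o(\varepsilon)$ in Hausdorff distance. Combine these
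facts and let $\varepsilon\to0$. \eop

Fix a slot boundary $t^*$, put $E^*=E(t^*)$, and measure the progress of
follower $i$ for $t\ge t^*$ by
$$
\varphi_i(t)\triangleq E^*+\int_{t^*}^tq(s)ds-e_i(t).
$$

\begin{lem}\label{guard}
(i) Let $\theta\le E^*$, $D\subseteq V$ and $t^*\le t'\le t''$. If
$\varphi_i(t')\ge\theta$ for $i\in D$, and $\varphi_i\ge\theta$ on $[t',t'']$
for $i\in\partial D$, then $\varphi_i\ge\theta$ on $[t',t'']$ for all
$i\in D$. In particular, all $\varphi_i$ are nonnegative.

(ii) At the end of a slot in which $i$ is attached, $\varphi_i\ge\eta E^*$.
During such a slot, any bound $\varphi_i\ge\theta$ with $\theta\le\eta E^*$ is
preserved. During the other slots, $\dot\varphi_i\ge-A\varphi_i$.
\end{lem}

\pf Since $e_i\ge E^*-\varphi_i$, Lemma \ref{basic} gives
\begin{equation}\label{phi}
\dot\varphi_i\ge\sum_{j\in N_i}a_{ij}(\varphi_j-\varphi_i)
+b_*\chi_i(E^*-\varphi_i).
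\end{equation}
Whenever $\min_{i\in D}\varphi_i<\theta$, a minimizing follower lies outside
$\partial D$. All its neighbors are then in $D$, so the right side of
(\ref{phi}) is nonnegative. The minimum therefore has nonnegative derivative at
almost every time at which it is below $\theta$, and it cannot fall below
$\theta$. Taking $D=V$ and $\theta=0$ gives nonnegativity. Now (\ref{phi})
yields $\dot\varphi_i\ge-A\varphi_i+b_*\chi_i(E^*-\varphi_i)$, and (ii) follows
by integration. \eop

Next we define the leaders' schedule. Take an optimal ordering in (\ref{pw}),
and set
$$
r=\mu+1,\qquad h=rk-p\ge1,\qquad N=\lceil n/h\rceil.
$$
Let $D_j$ consist of the first $\min\{jh,n\}$ followers, and let
$B_j=\partial D_{j-1}\cup(D_j\setminus D_{j-1})$ for $1\le j\le N$. Then
$|B_j|\le rk$ and $B_j\cap B_{j+1}=\partial D_j$. We can therefore give the
members of each $B_j$ distinct labels
$(l,c)\in\{1,\dots,k\}\times\{1,\dots,r\}$, so that the members of
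$\partial D_j$ have the same labels in $B_j$ and $B_{j+1}$.

A {\it sweep} consists of $N$ rounds of $2r$ slots. In slot $2c$ of round $j$,
leader $l$ is attached to the member of $B_j$ labeled $(l,c)$, if there is one.
The leaders are idle in the odd slots, with one exception: if $r=1$, the
members of $\partial D_{j-1}$ keep their leaders during the first slot of round
$j$. Repeating the sweep gives a policy that satisfies Assumption 3.

\begin{lem}\label{sweep}
If a sweep occupies $[t^*,t^{**}]$ and its slots have length at most
$\bar\tau$, then
$$
E(t^{**})\le\big(1-\eta e^{-gA\bar\tau}\big)E(t^*)+\int_{t^*}^{t^{**}}q(s)ds.
$$
\end{lem}

\pf Put $\theta=\eta e^{-gA\bar\tau}E^*$. We show by induction that
$\varphi_i\ge\theta$ on $D_j$ at the end of round $j$. This is vacuous for
$D_0=\emptyset$.

A follower $i\in\partial D_{j-1}$ is attached in the same even slot of rounds
$j-1$ and $j$. It is unattached for $g$ slots between these two, and for at
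most $2r-2\le g$ later slots of round $j$. By Lemma \ref{guard}(ii),
$\varphi_i\ge\theta$ throughout round $j$. Lemma \ref{guard}(i) extends this
bound to all of $D_{j-1}$. Each member of $D_j\setminus D_{j-1}$ is attached in
a slot of round $j$ that is followed by at most $g$ others, so it too satisfies
the bound at the end of the round. The case $D_N=V$ is the assertion. \eop

We turn to estimates from below. In a {\it test motion} with speed
$v\in\{0,1\}$ and offset $M_0\ge0$, all leaders are at $vt\xi$ for a fixed unit
vector $\xi$, all followers start at $-M_0\xi$, and $w\equiv0$. Along the
trajectory, (\ref{sys}) is a linear cooperative system. Hence
$x_i=(vt-e_i)\xi$ with $e_i\ge0$, and each unattached follower satisfies
\begin{equation}\label{test}
\dot e_i=\sum_{j\in N_i}a_{ij}(e_j-e_i)+v.
\end{equation}
A large error can be copied along a chain with exponentially small loss. To
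state this, let
$$
Q_j(t)\triangleq e^{-a_*t}\sum_{l=0}^{j-1}\frac{(a_*t)^l}{l!},\qquad Q_0\equiv0.
$$

\begin{lem}\label{chain}
In a test motion, suppose that the followers $i_0,\dots,i_J$ are unattached
during an interval of length $T$, that $i_0$ sees nobody, and that $i_j$ sees
only $i_{j-1}$ for $j\ge1$. Let $M\ge0$ and $\varepsilon\in[0,1]$. If initially
$e_{i_0}\ge M$ and $e_{i_j}\ge(1-\varepsilon)M$ for all $j$, then at the end of
the interval
$$
e_{i_J}\ge(1-\varepsilon Q_J(T))M+vT.
$$
\end{lem}

\pf Let the interval be $[0,T]$, and put
$f_j=M+vt-e_{i_j}-\varepsilon MQ_j$. Then $f_0\le0$ and $f_j(0)\le0$. Let
$\alpha_j(t)\ge a_*$ be the weight used by $i_j$. Since $Q_{j-1}\le Q_j$, we
have $\dot Q_j=a_*(Q_{j-1}-Q_j)\ge\alpha_j(Q_{j-1}-Q_j)$. Together with
(\ref{test}), this gives $\dot f_j\le\alpha_j(f_{j-1}-f_j)$. Hence $f_j\le0$ by
induction on $j$. \eop

Set $\delta_s=Q_{n-1}(\tau_s)$ for $s\ge1$ and $\delta_s=0$ for $s\le0$. For
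$s\ge1$,
\begin{equation}\label{delta}
\delta_s<1,\qquad\delta_s\le(1+a_*\tau_s)^{n-2}e^{-a_*\tau_s}.
\end{equation}

The following lemma is the main step. By Lemma \ref{search}, a large error can
always be passed on through followers that have been unattached for $2\mu-1$
slots. The copying has to begin before it is known which followers these will
be. We therefore copy along all available routes at once, and record for how
many slots each copy has been in progress.

\begin{lem}\label{evade}
Let $k\le p$ and $m=2\mu-1$. For every policy and every test motion, there is a
graph sequence such that $E(t_s)\ge M_s$ for all $s$, where
\begin{equation}\label{M}
M_s=(1-\delta_s\delta_{s-1}\cdots\delta_{s-m+1})M_{s-1}+v\tau_s.
\end{equation}
\end{lem}

\pf {\it Step 1: the graphs.} We define sets $Z_s^j$, $0\le j\le m$. Put
$Z_s^j=V$ if $s\le0$ or $j=0$. For $s\ge1$, call the members of
$Z_{s-1}^m\setminus X_s$ the roots of slot $s$. For $j\ge1$, let $Z_s^j$ consist
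of the nodes reachable from these roots by paths inside
$Z_{s-1}^{j-1}\setminus X_s$. Induction on $s$ gives
$Z_s^m\subseteq\dots\subseteq Z_s^0$.

Starting from the roots, grow a forest of outward arcs that spans $Z_s^m$.
Extend it to span $Z_s^{m-1}$, and so on up to $Z_s^1$. Let $G_s$ be this
forest, with all other nodes isolated. For $j\ge1$, the forest path to any node
of $Z_s^j$ lies in $Z_s^j\subseteq Z_{s-1}^{j-1}\setminus X_s$. The graph $G_s$
depends only on $X_1,\dots,X_s$, so the construction applies to any policy.

{\it Step 2: the errors.} Put $\varepsilon_s^j=\delta_s\cdots\delta_{s-j+1}$,
with $\varepsilon_s^0=1$. We claim that
\begin{equation}\label{inv}
e_i(t_s)\ge M_s\ \mbox{ on }Z_s^m,\qquad
e_i(t_s)\ge(1-\varepsilon_s^j)M_s\ \mbox{ on }Z_s^j\quad(0\le j<m).
\end{equation}
This is clear for $s=0$ and for $j=0$. Suppose it holds for $s-1$, and let
$i\in Z_s^j$ with $j\ge1$. Lemma \ref{chain}, applied to the forest path to $i$
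with $\varepsilon=\varepsilon_{s-1}^{j-1}$, gives
$$
e_i(t_s)\ge(1-\varepsilon_s^j)M_{s-1}+v\tau_s.
$$
For $j=m$ the right side is $M_s$. For $j<m$ it is at least
$(1-\varepsilon_s^j)M_s$, because $M_s\le M_{s-1}+v\tau_s$.

{\it Step 3: $Z_s^m$ is never empty.} Let $Y_s=X_{s-m+1}\cup\dots\cup X_s$. The
set $Y_{s-1}\cup Y_s$ involves $2\mu$ consecutive slots, so (\ref{budget})
bounds its size by $\mu k\le p$. The sets $R_s$ of Lemma \ref{search} are thus
nonempty. We prove
\begin{equation}\label{incl}
R_s\subseteq Z_{s-j}^{m-j},\qquad0\le j\le m,
\end{equation}
by induction on $s$ and, for fixed $s$, by downward induction on $j$. The cases
$j=m$ and $j\ge s$ are trivial.

Let $j<\min\{m,s\}$. The case $j+1$ and the inclusion $X_{s-j}\subseteq Y_s$
give
$$
R_s\subseteq Z_{s-j-1}^{m-j-1}\setminus X_{s-j}.
$$
Every node of $R_s$ is reachable inside $R_s$ from some
$i\in R_{s-1}\cap R_s$. It therefore suffices to show that each such $i$
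belongs to $Z_{s-j}^{m-j}$. If $j=0$, then $i\in Z_{s-1}^m\setminus X_s$ is a
root. If $j\ge1$, then (\ref{incl}) for the pair $(s-1,j-1)$ gives
$i\in Z_{s-j}^{m-j+1}\subseteq Z_{s-j}^{m-j}$. This proves (\ref{incl}). Its
case $j=0$ and (\ref{inv}) complete the proof. \eop

\section{Pathwidth and SISS}

In this section all slots have length $\tau$.

\subsection{Main results}

The first theorem locates the exponent of the optimal gain on every digraph.

\begin{theorem}\label{main}
(i) If $k>p$, then
$$
2\tau\Big(\Big\lceil\frac nk\Big\rceil-1\Big)\le\Gamma_k\le
\frac{4\tau}{\eta}\Big\lceil\frac n{k-p}\Big\rceil.
$$
(ii) If $k\le p$, then, with $\mu=\lfloor p/k\rfloor$,
$$
\tau\left[\frac{e^{a_*\tau}}{(1+a_*\tau)^{n-2}}\right]^{2\mu-1}
\le\Gamma_k\le\frac{4n^2\tau}{\eta}\,e^{(2\mu+1)A\tau}.
$$
In both cases the repeated sweep makes system (\ref{sys}) SISS, with a linear
function $\gamma$ whose slope is the stated upper bound.
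\end{theorem}

For the degree-normalized rule, $1/\eta=O(a)$ as $a\to\infty$. This gives the
following consequence.

\begin{coro}
Consider the degree-normalized rule with $H$, $k$, $\tau$ and $b_*$ fixed. If
$k>p$, then $\Gamma_k=O(a)$ as $a\to\infty$. If $k\le p$, then
$$
2\Big\lfloor\frac pk\Big\rfloor-1\le\liminf_{a\to\infty}\frac{\ln\Gamma_k}{a\tau}
\le\limsup_{a\to\infty}\frac{\ln\Gamma_k}{a\tau}\le2\Big\lfloor\frac pk\Big\rfloor+1.
$$
\end{coro}

The lower bound in Theorem \ref{main}(ii) is weak when $n$ is large compared
with $a_*\tau$, since an error cannot cross a long chain in one slot. For large
networks we use many short transfers in parallel. Let $W$ be the largest
integer with the following property: there are $U\subseteq V$ and
$1\le\nu\le|U|$ such that, for every $C\subseteq U$ with $|C|=\nu$, the digraph
$H$ has $W$ node-disjoint arcs from $C$ to $U\setminus C$.

\begin{theorem}\label{large}
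If $k<n$ and $p\ge1$, then
$$
\Gamma_k\ge\tau\exp\Big(a_*\tau\Big(\frac Wk-2\Big)\Big),\qquad
W\ge\frac{p}{2\lceil\log_2(2n/p)\rceil}.
$$
For the $L\times L$ grid, $W\ge\lfloor L/2\rfloor$.
\end{theorem}

\begin{remark}
The lower bounds do not depend on the leader weights. Up to a factor $2$, they
even hold if arbitrary control inputs may be applied to the attached followers.
Indeed, if such a controller has gain $\Gamma$, then in a test motion with
$v=1$ and $M_0=0$ the numbers $\langle t\xi-x_i,\xi\rangle+\Gamma$ lie in
$[0,2\Gamma]$ and satisfy (\ref{test}) at the unattached followers. The proofs
use only nonnegativity and (\ref{test}).
\end{remark}

So far, errors have been copied over one-way links. Bidirectional networks are
known to be better behaved, since joint connectivity alone makes them SiISS
\cite{shj}. Nevertheless, pathwidth limits their accuracy as well. For
bidirectional $H$ and constants $a>0$, $\rho>1$, define $\Gb_k$ as in
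Definition \ref{gain}, with two changes. Only bidirectional graphs $G_s$ are
allowed, and the supremum also runs over all weights $a_{ij}\in[a,\rho a]$ that
are constant on each slot. The upper bounds of Theorem \ref{main} apply to
$\Gb_k$ with $A=\Delta\rho a$, because the sweep does not depend on the
weights.

\begin{theorem}\label{bi}
Let $H$ be bidirectional, $k<n$ and $\rho>1$. There is $c>0$, depending only on
$a\tau$ and $\rho$, such that
$$
\Gb_k\ge c\tau\exp\Big(c\sqrt{\frac{p}{k\log_2n}}\,\Big).
$$
For the $L\times L$ grid, $\Gb_k\ge c\tau\exp(cL/k)$.
\end{theorem}

Combining the three theorems determines the order of the exponent for two broad
classes of networks.

\begin{coro}\label{grid}
Fix $\tau$, the weight bounds and $\rho>1$, and let $n\to\infty$.

(i) On the square grid with $n$ nodes, both $\ln\Gamma_k$ and $\ln\Gb_k$ are
$\Theta(\sqrt n/k)$ for $k\le\sqrt n/\ln n$. Each gain is bounded by a
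polynomial in $n$ if and only if $k=\Omega(\sqrt n/\ln n)$.

(ii) On digraphs with $p=\Omega(n)$, we have $\ln\Gamma_k=\Theta(n/k)$ for
$k\le n/\ln n$. The gain $\Gamma_k$ is bounded by a polynomial in $n$ if and
only if $k=\Omega(n/\ln n)$.
\end{coro}

\begin{remark}\label{sym}
The condition $\rho>1$ cannot be dropped. If the links are bidirectional and
$a_{ij}=a_{ji}$, one leader attending to the followers in turn has gain
$O(n^{5/2})$ on every graph, for fixed $A$, $b_*$ and $\tau$ (Appendix A.3).
Thus an arbitrarily small fixed uncertainty in the weights raises the number of
leaders needed for a polynomial gain on the grid from one to
$\Theta(\sqrt n/\ln n)$.
\end{remark}

\subsection{Proofs}

All lower bounds in this subsection use the test motion with $v=1$ and $M_0=0$.
If $k<n$, some follower is unattached in the first slot, so the empty follower
graph gives
\begin{equation}\label{triv}
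\Gamma_k\ge\tau,\qquad\Gb_k\ge\tau.
\end{equation}

\noindent{\bf Proof of Theorem \ref{main}}: A sweep lasts $T=2rN\tau$. Put
$\kappa=\eta e^{-gA\tau}$. Apply Lemma \ref{sweep} to the completed sweeps, and
the inequality $\varphi_i\ge0$ to the unfinished one. This gives
$$
E(t)\le(1-\kappa)^{\lfloor t/T\rfloor}E(0)+\frac{2T}{\kappa}\|q\|_\infty.
$$
If $k>p$, then $r=1$, $h=k-p$ and $g=0$. In all cases $r\le n$ and $N\le n$.
This proves SISS and the upper bounds.

For the lower bound in (i), keep the follower graph empty. By (\ref{budget}),
some follower is unattached during the first $2(\lceil n/k\rceil-1)$ slots, and
its error grows at unit rate. For (ii), use Lemma \ref{evade}. The sequence
(\ref{M}) converges to $\tau\delta_1^{-(2\mu-1)}$, and (\ref{delta}) gives the
bound. \eop

The next proof adapts the isoperimetric counting used in graph searching (see,
e.g., \cite{bl}) and the usual recursion from separators to pathwidth
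\cite{bod}.

\medskip
\noindent{\bf Proof of Theorem \ref{large}}: Let $j=\lfloor W/(2k)\rfloor$. If
$j=0$, the bound on $\Gamma_k$ follows from (\ref{triv}). Otherwise divide time
into epochs of length $T=2j\tau$. By (\ref{budget}), at most $W/2$ followers
are attached in each epoch.

Take $U$ and $\nu$ from the definition of $W$. Suppose that an epoch starts
with $e_i\ge M$ on a set $C\subseteq U$ of size $\nu$. For the whole epoch,
switch on $W$ disjoint arcs from $C$ to $U\setminus C$, and no others. The
members of $C$ and the heads of these arcs form $\nu+W$ candidates. Discard
every candidate that is attached during the epoch, together with its partner if
it lies on one of the arcs. At least $\nu$ candidates remain. By Lemma
\ref{chain} with $J\le1$ and $\varepsilon=1$, each ends the epoch with error at
least $(1-e^{-a_*T})M+T$. Iterating from $M=0$ gives
$\Gamma_k\ge Te^{a_*T}$. The bound follows because $2j>W/k-2$.

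To estimate $W$, let $U\subseteq V$ with $|U|\ge2$. By the maximality of $W$,
some $C\subseteq U$ of size $\lfloor|U|/2\rfloor$ admits at most $W$ disjoint
arcs to $U\setminus C$. By K\H onig's theorem, deleting at most $W$ nodes
destroys all arcs from $C$ to $U\setminus C$. The pathwidth of the subgraph
induced by $U$ therefore exceeds the larger of those induced by $C$ and
$U\setminus C$ by at most $W$. After $\ell=\lceil\log_2(2n/p)\rceil$ halvings,
each part has at most $\lceil n/2^\ell\rceil$ nodes, and hence pathwidth at
most $n/2^\ell\le p/2$. Thus $p\le W\ell+p/2$.

For the grid, take $U=V$ and $\nu=\lfloor n/2\rfloor$. If one row lies in $C$
and another lies in $V\setminus C$, then every column meets both sets.
Otherwise one of the two sets contains no full row. It meets at least
$\lfloor L/2\rfloor$ rows, and each of these meets both sets. In either case we
obtain $\lfloor L/2\rfloor$ disjoint arcs from $C$ to $V\setminus C$. \eop

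A bidirectional link cannot copy an error without reducing it at the source.
We replace it by a long path with biased weights, whose first part shields the
source. For an integer $\lambda\ge1$, define
$$
\omega=a(\sqrt\rho-1)^2,\quad K=\frac{\sqrt\rho}{\sqrt\rho-1},\quad
c_0=\Big\lceil\frac{10\ln\rho}{\omega\tau}\Big\rceil,\quad
T_\lambda=c_0\lambda\tau,\quad\zeta=(1+K)\rho^{-\lambda/2}.
$$

\begin{lem}\label{runup}
Let $\lambda\le J\le20\lambda$. Suppose that, during an interval of length
$T_\lambda$, the followers $i_0,\dots,i_J$ are unattached and form a
bidirectional path with no other links. Let each give weight $\rho a$ to its
predecessor and weight $a$ to its successor. If initially $e_{i_j}\ge M\ge0$
for $j<\lambda$, then at the end $e_{i_j}\ge(1-\zeta)M+T_\lambda$ for all $j$.
\end{lem}

\pf This is shown in Appendix A.2. \eop

Call a path of $H$ with $2\lambda$ nodes a {\it segment}. Given a family
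$\mathcal U$ of disjoint segments, a {\it bridge} is a path joining two of them
that has at most $16\lambda$ interior nodes, none in a segment of $\mathcal U$.
Bridges are {\it independent} if they share neither nodes nor end segments.

\begin{lem}\label{bridges}
Let $k<n$ and $1\le\nu\le|\mathcal U|$. Suppose that every
$\mathcal C\subseteq\mathcal U$ with $|\mathcal C|=\nu$ is joined to
$\mathcal U\setminus\mathcal C$ by $2c_0\lambda k$ independent bridges. Then
\begin{equation}\label{bilow}
\Gb_k\ge\frac{\tau\rho^{\lambda/2}}{1+K}.
\end{equation}
\end{lem}

\pf By (\ref{triv}) we may assume $\zeta<1$. Put
$\Phi(M)=(1-\zeta)M+T_\lambda$. Use epochs consisting of two phases of length
$T_\lambda$. By (\ref{budget}), at most $c_0\lambda k$ followers are attached
in an epoch.

Suppose that an epoch starts with errors at least $M$ on a family $\mathcal C$
of $\nu$ segments, and choose the independent bridges. Extend each bridge at its
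$\mathcal C$-end so that it begins with $\lambda$ consecutive nodes of that
segment. At the other end, extend it to one endpoint of the target segment in
the first phase, and to the other endpoint in the second phase. Switch on only
these paths, with the weights of Lemma \ref{runup}.

If no node of a bridge or of its two end segments is attached during the epoch,
two applications of Lemma \ref{runup} show that both segments end with errors
at least $\Phi(\Phi(M))$. Here we also use that the error of an isolated
unattached follower grows at unit rate. The same bound holds on every unused
segment of $\mathcal C$ with no attached node. There are $\nu+2c_0\lambda k$
candidate segments, and each attached follower spoils at most two. At least
$\nu$ remain, and iteration gives
$\Gb_k\ge T_\lambda/\zeta\ge\tau/\zeta$. \eop

\noindent{\bf Proof of Theorem \ref{bi}}: It suffices to prove (\ref{bilow})
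for
$$
\lambda=\Big\lfloor\sqrt{\frac p{8c_0k\log_2n}}\Big\rfloor
\quad\mbox{in general},\qquad
\lambda=2\Big\lfloor\frac L{576c_0k}\Big\rfloor\quad\mbox{on the grid}.
$$
If $\lambda=0$, this follows from (\ref{triv}), so let $\lambda\ge1$.

{\it General graphs.} Choose a maximal family of disjoint segments, and let $F$
be the set of remaining nodes. Every path in $F$ has fewer than $2\lambda$
nodes. In a depth-first search of $F$, the visited nodes that have an unvisited
neighbor in $F$ lie on the current search path. Hence $F$ induces a graph of
pathwidth less than $2\lambda$. For a subfamily $\mathcal U$, let
$P(\mathcal U)$ be the pathwidth of the graph induced by $F$ and the segments
of $\mathcal U$. Then $P(\mathcal U)<4\lambda$ if $|\mathcal U|\le1$.

Suppose that Lemma \ref{bridges} applies to no subfamily. Given $\mathcal U$
with $|\mathcal U|\ge2$, there is then $\mathcal C\subseteq\mathcal U$ of size
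$\lfloor|\mathcal U|/2\rfloor$ with fewer than $2c_0\lambda k$ independent
bridges to $\mathcal U\setminus\mathcal C$. Every path between two segments
with interior in $F$ is short enough to be a bridge. Contract the segments and
apply Menger's theorem. We find that deleting at most $4c_0\lambda^2k$ nodes
separates $\mathcal C$ from $\mathcal U\setminus\mathcal C$ in the graph that
defines $P(\mathcal U)$. Each remaining component meets segments of at most one
of the two families, so
$$
P(\mathcal U)\le4c_0\lambda^2k+
\max\{P(\mathcal C),P(\mathcal U\setminus\mathcal C)\}.
$$
There are at most $n/2$ segments, so at most $\log_2n$ halvings are needed.
Consequently
$$
p<4c_0\lambda^2k\log_2n+4\lambda\le8c_0\lambda^2k\log_2n\le p,
$$
a contradiction. Hence Lemma \ref{bridges} applies.

{\it The grid.} Let $\ell=\lfloor L/(3\lambda)\rfloor\ge L/(6\lambda)$. Place in
the grid an $\ell\times\ell$ array of adjacent cells, each with $\lambda$ rows
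and $3\lambda$ columns. The left $2\lambda$ columns of a cell form $\lambda$
horizontal segments, and the remaining $\lambda\times\lambda$ square is free.
Let $\mathcal U$ be the family of all these segments, and let $\mathcal C$
contain exactly half of them.

Call a cell {\it rich} if at least $\lambda/4$ of its segments are in
$\mathcal C$, and {\it poor} if at least $\lambda/4$ are not. Every cell is
rich or poor, possibly both, and each kind makes up at least a third of the
cells. If one row of the array has no poor cell and another has no rich cell,
then every column contains both kinds. Otherwise one kind occurs in every row,
and the other occurs in at least $\ell/3$ rows. So at least $\ell/3$ parallel
lines of the array contain both kinds. Each of these lines contains a rich cell
and a poor cell that are equal or adjacent.

For such a pair, the two cells contain a free rectangle with $\lambda$ columns
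and at most $2\lambda$ rows, such that each of their segments is adjacent to an
end of its own row of the rectangle. Consider this rectangle together with the
segments of the rich cell that are in $\mathcal C$ and those of the poor cell
that are not, each segment contracted to a node. After fewer than $\lambda/4$
nodes are deleted, there remain an intact column and a segment of each type
with its row intact. These are connected. By Menger's theorem, at least
$\lambda/4$ disjoint paths join the two types through the rectangle. The
rectangle has at most $2\lambda^2$ nodes, so at least $\lambda/8$ of these paths
are bridges.

Distinct parallel lines use disjoint cells. Altogether we have at least
$\ell\lambda/24\ge L/144\ge2c_0\lambda k$ independent bridges, and Lemma
\ref{bridges} applies. \eop

\section{Pathwidth and SiISS}

We now allow the slots to lengthen without bound. The repeated sweep still
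attaches every follower infinitely often. The topology is thus jointly
connected from the leaders, but it need not be uniformly so.

\subsection{Main results}

The same ratio $p/k$ governs how much non-uniformity can be tolerated.

\begin{theorem}\label{iiss}
(i) If $k>p$, the repeated sweep makes system (\ref{sys}) SiISS for all slot
lengths $\tau_s\ge\tau$.

(ii) If $k\le p$, the sequence $\tau_s$ is nondecreasing, and
$\sum_se^{-(2\mu+1)A\tau_s}=\infty$, then the repeated sweep makes the system
SiISS.

(iii) If $k\le p$, the sequence $\tau_s$ is nondecreasing, and
$\sum_se^{-\alpha\tau_s}<\infty$ for some $\alpha<(2\mu-1)a_*$, then no policy
makes the system SiISS. In fact, for every policy there are a graph sequence
and an initial state such that $E(t)\not\to0$, with stationary leaders and no
disturbances.
\end{theorem}

\begin{coro}
Consider the degree-normalized rule with $k\le p$ and $\tau_s=\tau+c\ln s$,
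$c>0$. Then SiISS can be guaranteed if $ca(2\lfloor p/k\rfloor+1)\le1$, and
cannot be guaranteed if $ca(2\lfloor p/k\rfloor-1)>1$.
\end{coro}

\begin{remark}
The case $p=0$ of (i) is the acyclic case, which is covered by \cite{shj}. That
lengthening time intervals can defeat joint connectivity in a directed network
goes back to an example of Moreau \cite{mor}. Part (iii) shows that on every
digraph with $p\ge k$, such examples exist against every policy.
\end{remark}

\subsection{Proof of Theorem \ref{iiss}}

Let $\bar\tau_j$ be the largest slot length in the $j$-th sweep, and let $J(t)$
be the number of sweeps completed by time $t$. Lemmas \ref{guard} and
\ref{sweep} give
$$
E(t)\le E(0)\prod_{j=1}^{J(t)}\big(1-\eta e^{-gA\bar\tau_j}\big)+\int_0^tq(s)ds.
$$
This is an SiISS estimate whenever $\sum_je^{-gA\bar\tau_j}=\infty$. In (i) we
have $g=0$. In (ii) we have $\bar\tau_j=\tau_{2rNj}$, and a divergent series
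with nonincreasing terms still diverges along an arithmetic progression.

For (iii), apply Lemma \ref{evade} with $v=0$ and $M_0=1$. The sequence
$\delta_1,\delta_2,\dots$ is nonincreasing, so
$\delta_s\cdots\delta_{s-m+1}\le\delta_{s-m+1}^m$ for $s\ge m$. By
(\ref{delta}) and $\alpha<ma_*$, we have $\delta_s^m=O(e^{-\alpha\tau_s})$. The
products in (\ref{M}) are therefore summable, and each is less than one. Hence
$\inf_sE(t_s)\ge\inf_sM_s>0$. \eop

\section{Conclusions}

For leaders with limited attention and arbitrarily switching follower links, we
bounded the optimal set tracking gain from both sides in terms of the directed
pathwidth per leader. For the degree-normalized rule with strong coupling and
$k\le p$, its exponent is within one of $2\lfloor p/k\rfloor$ on every digraph.
For fixed coupling, the order of the exponent was found on digraphs of linear
pathwidth and on square grids, including bidirectional grids with uncertain
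weights. The same ratio controls how fast the slots may lengthen under SiISS.

Some gaps remain. For general digraphs at fixed coupling, the upper and lower
exponents differ by a logarithmic factor. For general bidirectional graphs, the
lower exponent is only about the square root of the upper one. Finally, our
results concern the worst case over the follower links, and do not characterize
SiISS for an individual directed switching signal.

\section*{Appendix}

\noindent{\bf A.1\quad Proof of Lemma \ref{search}}

If $p=0$, all $Y_s$ are empty and $R_s=V$. Let $p\ge1$, and put
$f(C)=|\partial(V\setminus C)|$. The number $f(C)+|C|$ counts the nodes of $C$
together with their out-neighbors, so $f$ is submodular.

Suppose that some $R_s$ is empty. At each step $s$, delete the nodes of
$R_{s-1}\cap Y_s$ from $R_{s-1}$ one at a time, and record the current set $C$
just before each deletion. The out-neighbors of $C$ outside $C$ lie in
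$Y_{s-1}\cup Y_s$. They do not include the node about to be deleted, so
$f(C)\le p-1$. Between deletions the sets only grow. The recorded sets,
followed by $\emptyset$, thus form a sequence with
$$
C_0=V,\qquad C_S=\emptyset,\qquad|C_j\setminus C_{j+1}|\le1,\qquad
f(C_j)\le p-1.
$$
Among all such sequences of this length, choose one that minimizes
$\sum f(C_j)$ and, subject to that, $\sum|C_j|$.

Suppose that $C_{j+1}\not\subseteq C_j$, so that $0<j<S-1$. Replacing $C_j$ by
$C_j\cup C_{j+1}$ preserves the condition on differences, so minimality gives
$f(C_j\cup C_{j+1})\ge f(C_j)$. By submodularity,
$f(C_j\cap C_{j+1})\le f(C_{j+1})$. Replacing $C_{j+1}$ by $C_j\cap C_{j+1}$
now gives a better sequence, a contradiction. The sets are therefore nested.
Ordering the nodes by their time of deletion gives width at most $p-1$ in
(\ref{pw}), which is impossible. \eop

\noindent{\bf A.2\quad Proof of Lemma \ref{runup}}

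Start the clock at $0$. By (\ref{test}), the deficits $f_j=M+t-e_{i_j}$ satisfy
$$
\dot f_j=(\mathcal Af)_j\triangleq\rho a(f_{j-1}-f_j)+a(f_{j+1}-f_j),
$$
where the first term is absent for $j=0$ and the second for $j=J$. Define
$$
F_j(t)=M\rho^{-\lambda/2}\big[\rho^{j/2}e^{-\omega t}+K(1-e^{-\omega t})\big].
$$
We have $f_j(0)\le0$ for $j<\lambda$ and $f_j(0)\le M$ for all $j$, so
$f(0)\le F(0)$.

The operator $\mathcal A$ annihilates constants. Applied to the vector
$(\rho^{j/2})_j$, it gives $-\omega\rho^{j/2}$ for $0<j<J$, at most
$-\omega\rho^{J/2}$ for $j=J$, and $a(\sqrt\rho-1)=\omega(K-1)$ for $j=0$.
Since $\dot F_j=M\rho^{-\lambda/2}e^{-\omega t}\omega(K-\rho^{j/2})$, we get
$\dot F\ge\mathcal AF$. The comparison principle for cooperative systems yields
$f\le F$. Finally, $\rho^{J/2}e^{-\omega T_\lambda}\le1$ by the choice of
$c_0$, so $F_j(T_\lambda)\le\zeta M$. \eop

\noindent{\bf A.3\quad Proof of the bound in Remark \ref{sym}}

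This is a standard persistent excitation argument; compare \cite{anderson}. Let
one leader attend to each follower for one slot in every period $T=2n\tau$. By
Lemma \ref{basic} and comparison, $e\le z$, where $z(0)=e(0)$ and
$\dot z=-P(t)z+q\mathbf 1$. Here $P$ is the weighted Laplacian plus
$b_*{\rm diag}(\chi_i)$. It is symmetric and positive semidefinite, with norm
at most $\Lambda=2A+b_*$.

Consider one period of the unforced equation, and put
$I=\int_0^Tz^{\top}Pz\,dt=(|z(0)|^2-|z(T)|^2)/2$. Then
$\int_0^T|\dot z|^2dt\le\Lambda I$. Average the inequality
$z_i(0)^2\le2z_i(t)^2+2T\int_0^T\dot z_i^2$ over the slot of follower $i$, and
sum over $i$. This gives $|z(0)|^2\le2BI$ with $B=1/(b_*\tau)+T\Lambda$. Each
period thus multiplies $|z|$ by at most $1-1/(2B)$. The input has norm at most
$\sqrt n$, so the gain is at most $\sqrt n\,T(2B+1)=O(n^{5/2})$. \eop

\end{document}
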